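# The reach of planted clique reductions in rectangular submatrix detection and ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of detecting a $K_n\times K_d$ block of height $\lambda$ in an $n\times d$ matrix of random signs, where $n\le d\le n^{O(1)}$. For square matrices, the computational threshold follows from the planted clique conjecture. For highly rectangular matrices, which arise in ranking, known reductions from planted clique miss the threshold. We prove that the conjecture itself, stated for polynomial-size circuits, obstructs such reductions.

We first consider Le Cam reductions, whose output signal is a function of the hidden clique and whose total variation errors are at most $1/4$ under the null and $\lambda/4$ under the alternative. We show that they cannot go polynomially beyond $\lambda^2K_nK_d=n+K_d$. Within the conjecturally hard regime, this frontier is attained up to arbitrarily small polynomial factors.

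We then consider arbitrary reductions with vanishing total variation errors, either to a biclique beyond this frontier or to hypergraphic planted clique with a clique of polynomial size. We show that any such reduction is chaotic: resampling a polynomially small fraction of the non-clique edges moves the hidden set to an almost disjoint location.

## 1 Introduction

### 1.1 Submatrix detection and ranking detection.

Suppose that $n$ experts answer $d$ questions, and record their successes and failures in $Y\in\{-1,1\}^{n\times d}$. Under $\mathbb P_M$, the entries of $Y$ are independent and $\mathbb E[Y]=M\in[0,1]^{n\times d}$. The experts can be ranked if $M$ belongs to the class $\overline{\mathbb C}_{\rm iso}$ of matrices whose columns are all non-increasing after some permutation of the rows.

Following Carpentier and Verzelen [CV], let $\overline{\mathcal H}(\lambda,K_n,K_d)$ be the set of $M\in\overline{\mathbb C}_{\rm iso}$ such that $M\ge\lambda\mathbf 1_B$ for some block $B$ with $K_n$ rows and $K_d$ columns. We test $M=0$ against this class. Throughout, $n\le d$ and
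$$\rho^2=\lambda^2K_nK_d,\qquad a_n=K_n\wedge\frac n{K_n},\qquad a_d=K_d\wedge\frac d{K_d}.$$
Up to logarithms, the results of [CV, Section 3] read as follows.

- If $\rho^2\gg a_na_d$, the global sum, the row sums or the column sums detect the block.
- If $\rho^2\ll a_na_d$, low-degree polynomials fail. Detection remains statistically possible exactly when $\rho^2\gg K_n\vee K_d$.

Over the whole class $\overline{\mathbb C}_{\rm iso}$, the squared Frobenius separation is $n^{1/4}\sqrt d$ for unrestricted tests and $\sqrt{nd}$ for low-degree tests.

### 1.2 Literature review.

For square matrices, Ma and Wu [MW] deduced the same computational threshold from the planted clique conjecture; see also [BBH]. It is observed in [CV] that these techniques do not appear to extend to highly rectangular matrices.

The difficulty matters beyond ranking. Brennan and Bresler [BB] introduced the hardness of rectangular planted biclique as a separate conjecture, and derived lower bounds for robust sparse estimation from variants of it. Luo and Zhang [LZ] asked for a reduction from planted clique to its hypergraph version, on which many lower bounds for tensor problems rest.

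Our proofs start from an idea of Nagda and Raghavendra [NR]. They showed that, under the planted clique conjecture, efficient tests have essentially no more advantage than low-degree ones. We need a version of this fact that holds conditionally on the clique. We prove it by their method of vertex resampling, together with amplification through random induced subgraphs as in Hirahara and Shimizu [HS]. We also use the pseudo-calibration of Barak et al. [B+]. The main new ingredients are Propositions 3.3 and 4.2.

### 1.3 Our contribution.

Assume the planted clique conjecture for polynomial-size circuits. We determine, on the polynomial scale, which part of the hard regime is reached by Le Cam reductions. These are reductions whose output signal is a function of the clique, with errors at most $1/4$ and $\lambda/4$ (Section 3.1).

| Range of $\rho^2$ | Status |
|---|---|
| $\rho^2\ll (K_n\vee K_d)\wedge a_na_d$ | statistically impossible [CV] |
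| $K_n\vee K_d\ll\rho^2\ll n\wedge a_na_d$ | a Le Cam reduction exists (Proposition 3.2) |
| $n\vee K_d\ll\rho^2\ll a_na_d$ | low-degree hard, but **no Le Cam reduction exists** (Theorem 3.1) |
| $\rho^2\gg a_na_d$ | solvable in linear time [CV] |

The third regime is non-empty whenever $d\ge n^{1+c}$: take $K_n=\sqrt n$ and $K_d=\sqrt d$. Corollary 3.4 gives the consequence for ranking.

For bicliques and hypercliques, we drop all structural assumptions on the reduction. Theorem 4.1 shows that a reduction with vanishing errors, to a biclique beyond the frontier or to a hyperclique of polynomial size, must be chaotic. Hence the reduction sought in [LZ] does not exist if its hidden set is a function of the clique and the coins, or is merely stable under small noise.

### 1.4 Notation and organization.

The source graph has $N\to\infty$ vertices and a clique of size $k\le N^{1/2-\epsilon}$, for a fixed $\epsilon\in(0,1/2)$. We put $p=k/N$. All dimensions are polynomially related to $N$. A map is *efficient* if it is computed by a randomized circuit of polynomial size; its coins are denoted by $R$. We ignore exponentially small sampling and rounding errors. Constants $c,C$ may change from line to line and may depend on all fixed parameters. Finally, $\|A\|_{(K)}$ is the largest operator norm of a submatrix formed by at most $K$ columns of $A$.

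Section 2 relates efficient maps to polynomials. Section 3 treats Le Cam reductions and Section 4 treats general reductions. The appendix contains all proofs.

## 2 From efficient maps to low-degree polynomials

We encode a graph on $[N]$ by a sign $X_e$ for each pair $e$. Under $\mathbb Q_0$, the signs are independent and uniform. Under $\mathbb Q_S$, those inside $S$ are set to $1$. Under $\mathbb Q_1$, the set $S$ is first drawn uniformly among sets of size $k$. We write $\mathbb E_0,\mathbb E_1$ for the expectations under $\mathbb Q_0,\mathbb Q_1$, and $\mathbb E_S$ for the average over $S$.

**Conjecture PC.** *For every $\epsilon>0$, there is no sequence of pairs $(N,k)$, with $N\to\infty$ and $k\le N^{1/2-\epsilon}$, along which an efficient test distinguishes $\mathbb Q_0$ from $\mathbb Q_1$ with vanishing error probabilities.*

For a set $H$ of pairs, let $V(H)$ be its vertex set and $\chi_H=\prod_{e\in H}X_e$. Given an integer $D\ge2$, define
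$$L_S(X)=\sum_{H:\ V(H)\subset S,\ |V(H)|\le D}\chi_H(X).$$

**Proposition 2.1.** *Assume PC and fix $C>0$. For every large enough $D$, depending only on $C$ and $\epsilon$, the following holds. For any $C'$, all large $N$, and every $g$ with values in $\{-1,0,1\}$ computed by a circuit of size $N^{C'}$,*
$$\mathbb E_S\big|\mathbb E_1[g\mid S]-\mathbb E_0[gL_S]\big|\le N^{-C}.\tag{2.1}$$
*In particular, $\mathbb E_1g-\mathbb E_0g=o(1)$, uniformly over such $g$.*

Since $D$ does not depend on the size of the circuit, we may apply this result to circuits that themselves evaluate polynomials built from $L_S$.

Let $Y=\Phi(X,R)\in\{-1,1\}^{\mathcal I}$ be efficient. Let $\eta$ be the total variation distance between the law of $Y$ under $\mathbb Q_0$ and the uniform law. Under $\mathbb Q_0$, couple $(X,R)$ with an exactly uniform $Y^*$ that differs from $Y$ with probability $\eta$. For any map $B=B(S,R)\subset\mathcal I$, not necessarily efficient, define
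$$\Lambda(X,R)=\mathbb E_S\big[L_S(X)\mathbf 1_{B(S,R)}\big],\qquad \mathrm{Corr}=\mathbb E_0\big|\langle Y^*,\Lambda\rangle\big|.\tag{2.2}$$

**Lemma 2.2.** *Assume PC and let $D$ be a large enough constant. If $t\to\infty$ and $\mathrm{Corr}=o(t)$, there is an event $\mathcal E$ such that*
$$\mathbb Q_1(\mathcal E)\ge1-\eta-o(1),\qquad \mathbb E_1\big[\mathbf 1_{\mathcal E}\langle Y,\mathbf 1_B\rangle\big]\le o(t).$$

The signal that a reduction can plant is thus controlled by $\mathrm{Corr}$. Our bounds on this quantity involve no computational assumption.

## 3 Le Cam reductions to submatrix and ranking detection

### 3.1 The frontier.

Write $\Phi\mathbb Q$ for the law of $\Phi(X,R)$ when $X\sim\mathbb Q$. An efficient map $\Phi$ is a *Le Cam reduction* to $\overline{\mathcal H}(\lambda,K_n,K_d)$ if there is a map $S\mapsto M(S)\in\overline{\mathcal H}(\lambda,K_n,K_d)$ such that
$$\mathrm{TV}(\Phi\mathbb Q_0,\mathbb P_0)\le\frac14,\qquad \mathbb E_S\,\mathrm{TV}(\Phi\mathbb Q_S,\mathbb P_{M(S)})\le\frac\lambda4.\tag{3.1}$$
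This is the comparison of two statistical experiments through an efficient kernel. The map $S\mapsto M(S)$ is arbitrary, and the reduction may choose $N$ and $k$. Subsampling, padding, Gaussianization, cloning and aggregation all produce a signal that is a function of $S$, once their random relabelings are fixed.

**Theorem 3.1 (Limit of Le Cam reductions).** *Assume PC. If there is a Le Cam reduction to $\overline{\mathcal H}(\lambda,K_n,K_d)$, then*
$$\lambda^2K_nK_d\le N^{o(1)}(n+K_d).$$

Conversely, a suitable tuning of the operations of [MW, BBH] attains the frontier.

**Proposition 3.2.** *Fix $\gamma>0$. Suppose that $K_n\le n^{1-\gamma}$, $K_d\le d^{1-\gamma}$ and $1\le\rho^2\le n^{-\gamma}(n\wedge a_na_d)$. For suitable $\epsilon$, $N$ and $k$, there is a Le Cam reduction to $\overline{\mathcal H}(\lambda,K_n,K_d)$ with both errors at most $\exp(-n^c)$.*

The core of Theorem 3.1 is the following inequality.

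**Proposition 3.3.** *Let $(y_H)_{|V(H)|\le D}$ be $n\times d$ matrices such that, for every real vector $z$,*
$$\Big\|\sum_Hz_Hy_H\Big\|_F\le\|z\|_2,\qquad \sum_H\|y_H\|_F^2\le N^2.\tag{3.2}$$
*Put $\theta(S)=\sum_{V(H)\subset S}y_H$. Then, for every $K\le d$,*
$$\mathbb E_S\|\theta(S)\|_{(K)}\le N^{o(1)}\sqrt{n+K}.$$

We apply this to the Fourier coefficients of the output. The first condition in (3.2) holds because the output is white noise under the null. The second holds because the input has only $\binom N2$ bits. The size of the source graph disappears from the bound, up to $N^{o(1)}$. Informally, a small graph carries too little signal, while a large graph spreads its signal too thinly to concentrate it on $n$ rows.

### 3.2 Global separation distance over $\overline{\mathbb C}_{\rm iso}$.

General isotonic alternatives do not circumvent the obstruction.

**Corollary 3.4.** *Assume PC. Let $\Phi$ be efficient, and let $M(S)\in\overline{\mathbb C}_{\rm iso}$ satisfy $\|M(S)\|_F\ge\varrho$ for all $S$. If both distances in (3.1) are at most $(nd)^{-2}$, then*
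$$\varrho^2\le N^{o(1)}\big(n+n^{1/4}\sqrt d\big).$$

Proposition 3.2 attains the first term up to a factor $n^\gamma$, and the second term is the statistical rate. For $d\ge n^{3/2}$, such reductions therefore certify no polynomial gap for ranking detection. In contrast, the low-degree gap in squared separation is $n^{1/4}$.

## 4 Bicliques and hypercliques: general reductions

### 4.1 Reductions beyond the frontier are chaotic.

Let $\mathcal B$ be a family of subsets of $\mathcal I$, each of size $b$. Under the planted law, a uniform $B_0\in\mathcal B$ is drawn, $Y=1$ on $B_0$, and the other entries are independent uniform signs. For a fixed $\gamma>0$, we consider two cases.

- **(a) Biclique.** $\mathcal I=[n]\times[d]$, $\mathcal B$ consists of the $K_n\times K_d$ blocks, and $K_nK_d\ge N^\gamma(n+K_d)$.
- **(b) Hyperclique.** $\mathcal I=\binom{[n]}r$ for a fixed $r\ge3$, $\mathcal B=\{\binom Tr:|T|=K\}$, and $K\ge N^\gamma$.

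Let $B(Y)$ be the first member of $\mathcal B$ on which $Y\equiv1$, or $\emptyset$ if there is none. Draw $X\sim\mathbb Q_1$. Obtain $X'$ by resampling each pair not contained in the clique independently with probability $N^{-\epsilon}$. Using the same coins for both runs, define
$$\mathrm{Ov}(\Phi)=\frac1b\,\mathbb E\big|B(\Phi(X,R))\cap B(\Phi(X',R))\big|.$$

**Theorem 4.1 (Chaos).** *Assume PC. In case (a) or (b), let $\Phi$ be any efficient map that sends $\mathbb Q_0$ to the uniform law and $\mathbb Q_1$ to the planted law, both up to $o(1)$ in total variation. Then $\mathrm{Ov}(\Phi)\to0$.*

If the hidden set is, with high probability, a function of $(S,R)$, then $\mathrm{Ov}(\Phi)\to1$. Such reductions are therefore excluded. In case (b), this holds even for $K=n^{0.01}$, far below the conjectured threshold $\sqrt n$.

The difficulty is that $Y$ need not be uniform given the coins, so (3.2) is unavailable. We show instead that a large value of $\mathrm{Corr}$ implies the existence of a successful map that merely copies distinct input signs.

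**Proposition 4.2.** *Suppose that $1+\log|\mathcal B|\le bN^{-c}$ and $B(S,R)\in\mathcal B\cup\{\emptyset\}$, and that $\liminf \mathrm{Corr}/b>0$. For every $\beta>0$ and all large $N$, there are a value $R_0$ of the coins, a set $\mathcal I_0\subset\mathcal I$ and an injection $e:\mathcal I_0\to\binom{[N]}2$ such that*
$$\mathbb E_S\,\#\{\alpha\in\mathcal I_0\cap B(S,R_0):e(\alpha)\subset S\}\ge bN^{-\beta}.\tag{4.1}$$

### 4.2 Scope of the results.

A reduction violating Theorem 3.1 or 4.1 would refute the conjecture from which it is meant to derive hardness. This does not suggest that the target problems are easy. It supports treating their hardness as a separate assumption, as in [BB].

We do not exclude chaotic reductions, or reductions that make several adaptive calls to a solver. For polynomially small $\lambda$, we also leave open whether the error $\lambda/4$ in (3.1) can be replaced by a constant, and whether $M$ may depend on all the coins.

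## A Proofs of the main results

Since $\Pr(A\subset S)\le p^{|A|}$ and $e^x\le1+2x$ on $[0,1]$, we have
$$\mathbb E_S\exp\Big(\sum_{u\in S}x_u\Big)\le\exp\Big(2p\sum_ux_u\Big)\qquad\text{for all }x\in[0,1]^N.\tag{A.1}$$

### A.1 Proof of Proposition 2.1

**Step 1: Rare events remain rare.** Consider an efficient test on graphs with $m$ vertices, with $k\le m^{1/2-\epsilon}$. Let $\mu_0,\mu_1$ be its rejection probabilities under the null and planted laws. We claim that, for every $C$ and all large $m$,
$$\mu_1\le m^3\mu_0+m^{-C}.\tag{A.2}$$
Suppose that this fails along a subsequence. After a random relabeling, the rejection probability $f(x)\in[0,1]$ is invariant under isomorphism. Let $\ell=\lfloor m^\epsilon\rfloor$. We solve planted clique with parameters $(\ell m,\ell k)$, which contradicts PC because $\ell k\le(\ell m)^{1/2-\epsilon/4}$.

Let $h(X)=\mathbb E_Uf(X_U)$, where $X_U$ is the subgraph induced by a uniform set $U$ of size $m$. Under the null, $h\le\mu_1/m^2$ with probability at least $1-1/m$.

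Under the planted law, fix the clique $S'$. The hypergeometric variable $|U\cap S'|$ has mode $k$. Hence $h\ge h_0/(m+1)$, where $h_0$ averages $f_U=f(X_U)$ over the sets $U$ with $|U\cap S'|=k$. Each such $f_U$ has mean $\mu_1$.

Expand in the Fourier basis of the non-clique signs. A fixed set $A$ lies in such a random $U$ with probability at most $\ell^{-|A|}$. By Cauchy–Schwarz,
$$\hat h_0(H)^2\le\ell^{-|V(H)|}\,\mathbb E_U\hat f_U(H)^2.$$
Hypercontractivity with $\delta=1/\log m$ gives
$$\sum_H\delta^{|H|}\hat f_U(H)^2\le\|f_U\|_{1+\delta}^2\le\mu_1^{2/(1+\delta)}\le e^{2C}\mu_1^2.$$
Fix an integer $J>C/\epsilon$, and separate the sets $H$ according to whether $|V(H)|\le J$. We obtain
$$\mathrm{Var}(h_0)\le e^{2C}\mu_1^2\ell^{-2}(\log m)^{J^2}+\ell^{-J}\mu_1=o(\mu_1^2).$$
Thus $h\ge\mu_1/(2m+2)$ with probability $1-o(1)$. Estimating $h$ from $m^{2C+3}$ runs of the test separates the two laws. This proves (A.2).

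**Step 2: A norm bound.** Let $g^\le=\sum_{|V(H)|\le D}\hat g(H)\chi_H$. For every real function $g$,
$$\mathbb E_1[(g^\le)^2]\le C_D\,\mathbb E_0[g^2].\tag{A.3}$$
Indeed, $0\le\mathbb E_1[\chi_H\chi_{H'}]\le p^{|V(H)\triangle V(H')|}$. Given $H$, at most $C_DN^j$ sets $H'$ omit $i$ vertices of $H$ and have $j$ new ones. The Schur test with weights $N^{-|V(H)|/2}$ bounds the norm of this Gram matrix by $C_D\sum_{i,j\le D}(p\sqrt N)^{i+j}$, which is bounded.

**Step 3: Conclusion.** By averaging over the coins, we may take $g$ deterministic. Put $m=\lceil N^{1-\epsilon}\rceil$, so that $k\le m^{1/2-\epsilon/2}$, and put $\delta=N^{-C-1}$. Embed a graph on $[m]$ into $[N]$ by a uniform injection with image $U$, and let
$$F=\mathbb E_0[g-g^\le\mid X_U,U].$$
Under the null, Parseval's identity gives $\mathbb EF^2\le(m/N)^D$.

We can estimate $F$ efficiently within $\delta/2$, with failure probability $e^{-N}$, by sampling the remaining signs and hard-wiring the coefficients of $g^\le$. Consider the test that rejects when the estimate exceeds $\delta$ in absolute value. Its level is at most $4\delta^{-2}(m/N)^D+e^{-N}$. For $D$ large in terms of $C$ and $\epsilon$, (A.2) shows that $|F|>2\delta$ has probability at most $\delta^2$ under the planted law.

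Under that law, $S\subset U$ and $F=\mathbb E_1[g-g^\le\mid X_U,U,S]$. By (A.3) and Cauchy–Schwarz, $\mathbb E_1|F|\le C_D\delta$. Since $\mathbb E_1[g^\le\mid S]=\mathbb E_0[gL_S]$, Jensen's inequality yields (2.1).

The last assertion follows from $\mathbb E_0(\mathbb E_SL_S-1)^2\le C_DNp^2=o(1)$. ∎

### A.2 Proof of Lemma 2.2

Choose $D$ so that the error in (2.1) is at most $1/|\mathcal I|$. Choose $t'=o(t)$ with $t'>0$ and $\mathrm{Corr}=o(t')$, and put $T=\langle Y,\Lambda\rangle$.

For each value of $R$, hard-wire the polynomially many coefficients of $\Lambda$ and compute $T$ within $1$. This gives an event $\mathcal E$, decided by a circuit of polynomial size uniformly in $R$, with
$$\{T\le t'\}\subset\mathcal E\subset\{T\le t'+2\}.$$
Markov's inequality gives $\mathbb Q_0(\mathcal E)\ge1-\eta-o(1)$. By Proposition 2.1, the same holds under $\mathbb Q_1$. Applying (2.1) to each $\mathbf 1_{\mathcal E}Y_\alpha$, conditionally on $R$, gives
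$$\mathbb E_1[\mathbf 1_{\mathcal E}\langle Y,\mathbf 1_B\rangle]\le\mathbb E_0[\mathbf 1_{\mathcal E}T]+1\le t'+3.\qquad∎$$

### A.3 Proof of Proposition 3.3

Put $\kappa=\sqrt N$, so that $k\le\kappa$ and $p\le1/\kappa$. Let $\bar s_u=\mathbf 1\{u\in S\}-p$ and $\bar s_A=\prod_{u\in A}\bar s_u$.

Unless stated otherwise, we work in the *Bernoulli model*, where vertices belong to $S$ independently with probability $p$. Write $Z\prec t$ if $\|Z\|_{L^q}\le N^{o(1)}t$ for every fixed $q$. Since $q$ is arbitrary, uniform bounds of this type are preserved by taking a maximum of polynomially many variables. They are also preserved by conditioning on $|S|=k$, which has probability at least $1/(N+1)$.

**Step 1: Centering.** We have
$$\theta(S)=\sum_{|A|\le D}\bar s_A\theta_A,\qquad \theta_A=\sum_{H:V(H)\supset A}p^{|V(H)|-|A|}y_H.$$
In this change of coordinates, a block with $|V(H)|-|A|=j$ has row sums at most $C(Np)^j$ and column sums at most $Cp^j$. Its operator norm is at most $C(Np^2)^{j/2}\le C$. Therefore, for all vectors $z$ and matrices $W$,
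$$\Big\|\sum_Az_A\theta_A\Big\|_F^2\le C\|z\|_2^2,\qquad\sum_A\langle\theta_A,W\rangle^2\le C\|W\|_F^2,\qquad\sum_A\|\theta_A\|_F^2\le CN^2.\tag{A.4}$$

**Step 2: Individual columns.** Let $f=\sum_{|A|\le D}\bar s_Af_A$ take values in a Hilbert space, and put
$$\sigma^2(f)=\max_{A_0}\sum_{A\supset A_0}p^{|A\setminus A_0|}\|f_A\|^2.$$
We show by induction on $D$ that $\|f\|_{L^q}\le C_{q,D}N^{D/q}\sigma(f)$ for $q\ge2$.

Write $f=f_\emptyset+\sum_u\bar s_uf^{(u)}$, where $f^{(u)}=\sum_{\max A=u}\bar s_{A\setminus u}f_A$. This is a martingale decomposition. The Rosenthal–Burkholder inequality in Hilbert space [P] gives
$$\|f\|_{L^q}\le\|f_\emptyset\|+C_q\big\|(\sqrt pf^{(u)})_u\big\|_{L^q}+C_q\Big(\sum_u\|f^{(u)}\|_{L^q}^q\Big)^{1/q}.$$
Each $f^{(u)}$, and also the direct sum $(\sqrt pf^{(u)})_u$, has degree at most $D-1$ and parameter $\sigma$ at most $\sigma(f)$. This completes the induction, so $\|f\|\prec\sigma(f)$.

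Let $\Pi$ be an orthogonal projection of rank $m$ in $\mathbb R^n$, and let $\theta'$ be any sub-sum of $\sum_A\bar s_A\theta_A$. By (A.4), each column $f$ of $\Pi\theta'$ satisfies $\|f_A\|\le C$ and $\sum_A\|f_A\|^2\le Cm$. Thus $\sigma^2(f)\le C(1+pm)$, and
$$\|\Pi\theta'\|_{(K)}^2\prec K(1+m/\kappa).\tag{A.5}$$
If $K\le\kappa$, taking $\Pi=I$ proves the proposition. Assume from now on that $K>\kappa$.

**Step 3: Terms with $|A|\ne2$.** When $|S|=k$, the terms with $|A|\le1$ have a sum of squared Frobenius norm at most $C(1+\|\bar s\|^2)\le C\kappa$.

Let $\theta^{\ge3}$ collect the terms with $|A|\ge3$. In the Bernoulli model, orthogonality gives
$$\mathbb E\|\theta^{\ge3}\|_F^2\le Cp^3N^2\le C\kappa.$$
The function $P(j)=\mathbb E[\|\theta^{\ge3}\|_F^2\mid|S|=j]$ is a polynomial of degree at most $2D$, non-negative on $\{0,\dots,N\}$. Suppose that $k$ exceeds a large constant. By the central limit theorem, each interval $[k+2i\sqrt k,\,k+(2i+1)\sqrt k]$ with $0\le i\le2D$ contains $|S|$ with probability at least $c$. It therefore contains an integer $j_i$ with $P(j_i)\le C\kappa$. Lagrange interpolation at these points gives $P(k)\le C\kappa$. If $k$ is bounded, the same bound holds because $\Pr(|S|=k)\ge c$.

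**Step 4: Terms with $|A|=2$.** Let $\theta^{(2)}$ be their sum. The matrix $\Gamma=p^2\sum_{u<v}\theta_{uv}\theta_{uv}^\top$ has trace at most $C\kappa^2$. The projection $\Pi$ onto its eigenspaces with eigenvalue above $\kappa$ has rank at most $C\kappa$. By (A.5), $\|\Pi\theta^{(2)}\|_{(K)}^2\prec K$.

Put $\xi_{uv}=(I-\Pi)\theta_{uv}$. It remains to prove
$$\Big\|\sum_{u<v}\bar s_u\bar s_v\xi_{uv}\Big\|_{op}^2\prec n+\kappa.\tag{A.6}$$
The matrices $\xi_{uv}$ satisfy (A.4). Moreover, for $x\in\mathbb R^d$,
$$p^2\Big\|\sum_{u<v}\xi_{uv}\xi_{uv}^\top\Big\|_{op}\le\kappa,\qquad\sum_{u<v}\|\xi_{uv}x\|^2\le Cn\|x\|^2.\tag{A.7}$$
The second bound follows by applying (A.4) to $W=e_ix^\top$ and summing over $i\le n$.

For deterministic matrices $W_v$ of polynomial dimensions, integrating the matrix Bernstein inequality [T] gives
$$\Big\|\sum_v\bar s_vW_v\Big\|_{op}^2\prec p\Big\|\sum_vW_vW_v^\top\Big\|_{op}+p\Big\|\sum_vW_v^\top W_v\Big\|_{op}+\max_v\|W_v\|_{op}^2.\tag{A.8}$$

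The sum in (A.6) is twice the average, over all $U\subset[N]$, of the same sum restricted to $u\in U$ and $v\notin U$. Fix $U$, condition on $(\bar s_u)_{u\in U}$, and apply (A.8) to $W_v=\sum_{u\in U}\bar s_u\xi_{uv}$. Note that $\|\bar s\|^2\prec\kappa$.

By (A.4), the third term of (A.8) is at most $C\|\bar s\|^2\prec\kappa$. By Cauchy–Schwarz and (A.7), the second is at most $Cpn\|\bar s\|^2\prec n$.

The first term equals $p\|\sum_{u\in U}\bar s_u\Xi_u\|_{op}^2$, where $\Xi_u$ is the horizontal concatenation of $(\xi_{uv})_{v\notin U}$. A second application of (A.8) bounds it, in the sense of $\prec$, by
$$p^2\Big\|\sum_u\Xi_u\Xi_u^\top\Big\|_{op}+p^2\Big\|\sum_u\Xi_u^\top\Xi_u\Big\|_{op}+p\max_u\|\Xi_u\|_F^2.$$
The first summand is at most $\kappa$ by (A.7), and the last is at most $CpN\le C\kappa$. For a unit vector $x=(x_v)_v$,
$$\sum_u\|\Xi_ux\|^2\le N\sum_v\sum_u\|\xi_{uv}x_v\|^2\le CNn.$$
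The middle summand is therefore at most $Cp^2Nn\le Cn$. This proves (A.6). Since $\kappa<K$, the proposition follows. ∎

### A.4 Proofs of Theorem 3.1 and Corollary 3.4

Let $\psi$ be any random sign on the space of $(X,Y^*)$. We first check that $y_H=\mathbb E_0[\psi Y^*\chi_H]$ satisfies (3.2). By Bessel's inequality,
$$\sum_H\langle y_H,W\rangle^2\le\mathbb E_0\langle Y^*,W\rangle^2=\|W\|_F^2,$$
which is the first condition in dual form. The entries of $Y^*$ are independent, so Pinsker's inequality and the chain rule for mutual information give
$$\sum_H\|y_H\|_F^2\le\mathbb E_0\big\|\mathbb E_0[Y^*\mid X,\psi]\big\|_F^2\le2I(Y^*;X,\psi)\le2\log2\cdot\Big(\tbinom N2+1\Big)\le N^2.$$

**Proof of Theorem 3.1.** Let $b=K_nK_d$, and suppose that $\lambda^2b\ge N^\gamma(n+K_d)$ along a subsequence, for some $\gamma>0$. Choose a block $B(S)$ with $M(S)\ge\lambda\mathbf 1_{B(S)}$, and let $\psi$ be the sign of $\langle Y^*,\Lambda\rangle$. Since $B$ does not depend on $R$, Proposition 3.3 gives
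$$\mathrm{Corr}=\mathbb E_S\langle\theta(S),\mathbf 1_{B(S)}\rangle\le N^{o(1)}\sqrt{b(n+K_d)}=o(\lambda b).$$
By Lemma 2.2, there is an event with $\mathbb Q_1(\mathcal E)\ge3/4-o(1)$ and $\mathbb E_1[\mathbf 1_{\mathcal E}\langle Y,\mathbf 1_B\rangle]\le o(\lambda b)$.

On the other hand, couple $Y$ with $Y'\sim\mathbb P_{M(S)}$ so that they differ with probability at most $\lambda/4$. Given $S$, the sum $\langle Y',\mathbf 1_B\rangle$ has mean at least $\lambda b$ and variance at most $b$. Hence
$$\mathbb E_1[\mathbf 1_{\mathcal E}\langle Y,\mathbf 1_B\rangle]\ge\lambda b\,\mathbb Q_1(\mathcal E)-\sqrt b-\lambda b/2\ge(1/4-o(1))\lambda b,$$
a contradiction. ∎

**Proof of Corollary 3.4.** Take $\psi=1$, so that $\theta(S)=\mathbb E_0[Y^*L_S]$. For each entry $\alpha$, apply (2.1) to $Y_\alpha$, and (A.3) to $g=\mathbb E_0[Y_\alpha-Y_\alpha^*\mid X]$. This gives $\mathbb E_S|M_\alpha(S)-\theta_\alpha(S)|\le C/(nd)$.

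By Proposition 3.3, Markov's inequality and a union bound over dyadic $K$, a fraction $1-o(1)$ of the sets $S$ satisfy
$$\|M(S)\|_{(K)}^2\le N^{o(1)}(n+K)\qquad\text{for all }K.$$

The peeling lemma [CV, Section 2] shows that every $M\in\overline{\mathbb C}_{\rm iso}$ dominates a block matrix $\lambda\mathbf 1_B$ with $\|M\|_F^2\le1+C\log^2(nd)\lambda^2K_nK_d$. Choose such a block for each $M(S)$. For the sets $S$ above, $\lambda^2K_nK_d\le N^{o(1)}(n+K_d)$.

Now apply the global, row and column sum tests to $Y$, each at level $1/N$. They are efficient and reject with probability $o(1)$ under $\mathbb Q_0$. By Proposition 2.1, the same holds under $\mathbb Q_1$. By Hoeffding's inequality, one of them rejects with high probability under $\mathbb P_{M(S)}$ whenever $\lambda^2K_nK_d\ge Ca_na_d\log N$. Since $a_na_d\le\sqrt n\,d/K_d$, most sets $S$ satisfy
$$\lambda^2K_nK_d\le N^{o(1)}\min\big(n+K_d,\ \sqrt n\,d/K_d\big)\le N^{o(1)}\big(n+n^{1/4}\sqrt d\big).\qquad∎$$

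### A.5 Proof of Proposition 3.2

Put $w=n^{\gamma/10}$, $z=\sqrt n\vee a_d$ and $N_1=\lceil z^2w^3\rceil$. Take $N=2N_1$ and $k=2\lceil zw\rceil$. Then $k^2/N\asymp1/w$ and $p\asymp1/(zw^2)$. Keep the off-diagonal $N_1\times N_1$ block of $X$, and let $s',s''$ be the indicators of $S$ on the two halves.

**Step 1: Gaussianization.** Let $\varphi_\nu$ be the density of $\mathcal N(\nu,1)$. Replace each $+1$ by a draw from $\varphi_{1/w}$, and each $-1$ by a draw from the density proportional to $(2\varphi_0-\varphi_{1/w})_+$. Up to $N^2e^{-cw^2}$ in total variation, the result is $Z=w^{-1}s's''^\top+G$, with $G$ standard Gaussian. Under the null, it is $G$.

**Step 2: Resizing.** For $(m,K)=(n,K_n)$ or $(d,K_d)$, set
$$\ell=\lceil K/z\rceil,\qquad t=\lceil wK/(mp)\rceil,\qquad g=\lfloor m/\ell\rfloor\wedge\lfloor N_1/t\rfloor.$$
Let $A\in\mathbb R^{m\times N_1}$ have $g$ diagonal blocks of size $\ell\times t$ with entries $(\ell t)^{-1/2}$, and zeros elsewhere. Then $AA^\top$ is a projection.

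We have $pt\le1$ and $gpt\ge cwK/\ell\ge cw$. Apply Chernoff's bound in the Bernoulli model, then condition on $|S|=k$. Except with probability $(N+1)e^{-cw}$, the clique meets at least $K/\ell$ of the $g$ groups of columns of $A$. The image of its indicator then has at least $K$ entries of size at least $(\ell t)^{-1/2}$. Also,
$$\ell t\le Cw^3K/\zeta,\qquad \zeta=\min(K,\,m/K,\,z,\,m/z).$$
For rows, $\zeta=a_n\wedge(n/a_d)$. For columns, $\zeta=a_d$. Their product is $n\wedge a_na_d$.

**Step 3: Output.** Let $A',A''$ be the two matrices of Step 2. Add independent Gaussian noise to $A'ZA''^\top$ to complete its noise covariance to the identity, and output the signs.

The mean of entry $(i,j)$ is an increasing function of $w^{-1}(A's')_i(A''s'')_j\ge0$, vanishing at zero. The mean matrix therefore lies in $\overline{\mathbb C}_{\rm iso}$. On a $K_n\times K_d$ block, its entries are at least
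$$cw^{-4}\sqrt{(n\wedge a_na_d)/(K_nK_d)}\ge cw\lambda\ge\lambda.$$
For the exceptional sets $S$ of Step 2, choose $M(S)$ arbitrarily in the class. ∎

### A.6 Proof of Proposition 4.2

Let $\tau=N^{-\beta'}$ and $h=\lceil\tau^{-5}\rceil$. Choose $\beta'\in(0,\beta/3]$ small enough that $h(1+\log|\mathcal B|)\le\tau b$. Given $R$, define
$$\mu_\alpha=\Pr(\alpha\in B(S,R)),\qquad q_\alpha(A)=\Pr(A\subset S\mid\alpha\in B(S,R)).$$
Indices with $\mu_\alpha=0$ play no role. We have $\sum_\alpha\mu_\alpha\le b$ and $\Lambda_\alpha=\mu_\alpha\sum_Hq_\alpha(V(H))\chi_H$. All sets $A$ and $V(H)$ below have size at most $D$.

**Step 1: Small coefficients are negligible.** Fix $\alpha$ and drop it from the notation. Let $S,S'$ be independent draws from the conditional law. By (A.1), $\mathbb Ee^{|S\cap S'|}\le e^2\mu^{-2}$. Thus $\mathbb E(1+|S\cap S'|)^j\le C_j\log^j(e/\mu)$ for every $j$, and
$$\sum_Aq(A)^2\le\mathbb E(1+|S\cap S'|)^D\le C\log^D(e/\mu).\tag{A.9}$$
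If $\mu\le|\mathcal I|^{-2}$, this gives $\|\Lambda_\alpha\|_{L^2(X)}\le C/|\mathcal I|$. If $\mu\ge|\mathcal I|^{-2}/8$, we claim that
$$\sum_{A:\ q(A)<2\tau}q(A)^2\le N^{-c}.\tag{A.10}$$

Put $\sigma=\tau^{1/(2D)}$ and $W=\{u:q(u)\ge\sigma\}$. By (A.9), $|W|\le N^{o(1)}\sigma^{-2}$, so the sets $A\subset W$ contribute at most $N^{o(1)}\tau$ to (A.10). By Cauchy–Schwarz, the other sets contribute at most
$$\mathbb E\big[(1+|S\cap S'|)^D\mathbf 1\{S\cap S'\not\subset W\}\big]\le N^{o(1)}\Big(\sum_{u\notin W}q(u)^2\Big)^{1/2}.$$
Let $W'=\{u:q(u)\ge4p\}$ and $t=\sum_{u\in W'}q(u)$. Jensen's inequality and (A.1) give
$$t\le\log\mathbb Ee^{|S\cap W'|}\le\log(1/\mu)+2p|W'|\le\log(1/\mu)+t/2.$$
Hence $\sum_{u\notin W}q(u)^2\le4pk+2\sigma\log(1/\mu)$. Since $pk\le N^{-2\epsilon}$, this proves (A.10).

**Step 2: Estimating the large coefficients.** Draw independent uniform cliques $S_1,S_2,\dots$, independently of $(X,R,Y^*)$. Consider the first $h$ indices $l$ with $\alpha\in B(S_l,R)$, and let $t_\alpha$ be the last of them. Put $\hat\mu_\alpha=h/t_\alpha$. Let $\hat q_\alpha(A)$ be the fraction of these $h$ cliques that contain $A$.

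Let $\Omega$ be the event that $|\hat\mu_\alpha/\mu_\alpha-1|\le\tau$ and $|\hat q_\alpha(A)-q_\alpha(A)|\le\tau^2$ for all $\alpha$ and $A$. By the Chernoff and Hoeffding bounds, $\Pr(\Omega^c)\le N^Ce^{-c/\tau}$. Since $\|\Lambda\|_1\le N^C$, the event $\Omega^c$ contributes $o(1)$ to $\mathrm{Corr}$.

For $0\le j\le\lceil\log_2(2|\mathcal I|^2)\rceil$, let $\mathcal J_j=\{\alpha:2^{-j}\le\hat\mu_\alpha<2^{1-j}\}$. Each element of $\mathcal J_j$ appears at least $h$ times among the first $h2^j$ sets $B(S_l,R)$. Hence $|\mathcal J_j|\le2^jb$. For $\alpha\in\bigcup_j\mathcal J_j$, define
$$\hat\Lambda_\alpha=\hat\mu_\alpha\sum_{H:\ \hat q_\alpha(V(H))\ge\tau}\hat q_\alpha(V(H))\chi_H,$$
and set $\hat\Lambda_\alpha=0$ otherwise.

On $\Omega$, a retained coefficient has relative error at most $C\tau$, and a discarded one has $q_\alpha<2\tau$. Step 1 gives
$$\|\hat\Lambda_\alpha-\Lambda_\alpha\|_{L^2(X)}\le\mu_\alpha N^{-c}+C/|\mathcal I|,\qquad\|\hat\Lambda_\alpha\|_{L^2(X)}\le N^{o(1)}\hat\mu_\alpha.\tag{A.11}$$
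As $X$ is independent of $(R,(S_l))$ and $|Y_\alpha^*|=1$, it follows that
$$\mathrm{Corr}\le\mathbb E\big[\mathbf 1_\Omega|\langle Y^*,\hat\Lambda\rangle|\big]+o(b).$$

**Step 3: A large matching or a short description.** Join $\alpha\in\mathcal J_j$ to a pair $e$ whenever $\hat q_\alpha(e)\ge\tau$. Select a maximal matching in this bipartite graph by a fixed rule.

Suppose that, for some outcome in $\Omega$ and some $j$, the matching has size at least $\tau2^jb$. Each matched couple satisfies $\mu_\alpha q_\alpha(e)\ge2^{-j}\tau/4$. The matching defines an injection for which the left side of (4.1) is at least $\tau^2b/4$, and we are done.

Otherwise, all these matchings have size less than $\tau2^jb$ on $\Omega$. By (A.11), the matched indices contribute at most $N^{o(1)}\tau b$ to $\mathrm{Corr}$. Let $Z_j$ be the restriction of $\mathbf 1_\Omega\hat\Lambda$ to the unmatched indices of $\mathcal J_j$. Then $\mathbb E\|Z_j\|^2\le N^{o(1)}2^{-j}b$.

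If $H$ occurs in $\hat\Lambda_\alpha$, every $e\in H$ has $\hat q_\alpha(e)\ge\tau$. By maximality, $Z_j$ involves only the signs $X_e$ of matched pairs. Given $(S_l)$, it is determined on $\Omega$ by those signs and the first $h2^j$ sets $B(S_l,R)$. It therefore takes at most
$$1+2^{\tau2^jb}(|\mathcal B|+1)^{h2^j}\le\exp(C\tau2^jb)$$
values.

Given $(S_l)$, the vector $Y^*$ is still uniform. Apply Cauchy–Schwarz, then the sub-Gaussian maximal inequality over the possible directions of $Z_j$:
$$\mathbb E|\langle Y^*,Z_j\rangle|\le C\big(\tau2^jb\;\mathbb E\|Z_j\|^2\big)^{1/2}\le N^{o(1)}\sqrt\tau\,b.$$
Summing over the $O(\log N)$ values of $j$ gives $\mathrm{Corr}=o(b)$, contrary to the hypothesis. ∎

### A.7 Proof of Theorem 4.1

Suppose that $\mathrm{Ov}(\Phi)\ge c_0>0$ along a subsequence. In both cases (a) and (b), $1+\log|\mathcal B|\le bN^{-c}$.

**Step 1: Restriction to a subgraph.** Let $m=\lfloor N^{1-\epsilon}/2\rfloor$, so that $k\le m^{1/2-\epsilon/2}$ for large $N$. Let $U\supset S$ be a uniform set of size $m$. Obtain $X''$ from $X$ by resampling all non-clique pairs inside $U$.

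Fix $(S,R)$ and expand $f(X)=\mathbf 1_{B(\Phi(X,R))}$ in the non-clique signs. We have $\sum_H\|\hat f(H)\|^2\le b$ and
$$\mathbb E\langle f(X),f(X')\rangle=\sum_H(1-N^{-\epsilon})^{|H|}\|\hat f(H)\|^2.$$
For $X''$, the multiplier is instead the probability that no pair of $H$ lies in $U$.

If $|H|\le N/4$, choose an endpoint outside $S$ in each pair of $H$. The set $U$ avoids all these endpoints with probability at least $(1-2m/N)^{|H|}\ge(1-N^{-\epsilon})^{|H|}$. If $|H|>N/4$, the multiplier for $X'$ is $o(1)$. Hence
$$\mathbb E\big|B(\Phi(X,R))\cap B(\Phi(X'',R))\big|\ge(c_0-o(1))b.\tag{A.12}$$

Define a map $\tilde\Phi$ on graphs with $m$ vertices. Its coins $\tilde R$ consist of $R$, a uniform injection $\iota:[m]\to[N]$, and a graph $G\sim\mathbb Q_0$. It overwrites the subgraph of $G$ on $\iota([m])$ with its input, and applies $\Phi$. Its output laws are those of $\Phi$.

Let $G^S$ be $G$ with a clique planted on $\iota(S)$, and put $\tilde B(S,\tilde R)=B(\Phi(G^S,R))$. This set depends only on the clique and the coins. The overwritten graph and $G^S$ have the joint law of $(X,X'')$. By (A.12), the output $Y$ of $\tilde\Phi$ satisfies $\mathbb E_1|B(Y)\cap\tilde B|\ge(c_0-o(1))b$.

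**Step 2: From overlap to correlation.** Under the planted target law, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
$$\langle Y,\mathbf 1_B\rangle=|B\cap B_0|+o(b)\qquad\text{for all }B\in\mathcal B.$$
Taking $B=B(Y)$ gives $|B(Y)\triangle B_0|=o(b)$. So $\langle Y,\mathbf 1_B\rangle\ge|B\cap B(Y)|-o(b)$ for all $B\in\mathcal B$. This property concerns $Y$ alone, so it also holds for the output of $\tilde\Phi$ with probability $1-o(1)$. Therefore
$$\mathbb E_1\langle Y,\mathbf 1_{\tilde B}\rangle\ge(c_0-o(1))b.$$
Since $\eta=o(1)$ and $|\langle Y,\mathbf 1_{\tilde B}\rangle|\le b$, Lemma 2.2 forces $\liminf\mathrm{Corr}/b>0$.

Apply Proposition 4.2 with $m$ in place of $N$, and from now on let $p=k/m$. For any $\beta>0$, we obtain an injection $e$ such that
$$\mathbb E_S\max_{B\in\mathcal B}Z_B\ge bm^{-\beta},\qquad Z_B=\#\{\alpha\in\mathcal I_0\cap B:e(\alpha)\subset S\}.\tag{A.13}$$

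**Step 3: Case (a).** For $\alpha\in\mathcal I_0$, let $y_{\{e(\alpha)\}}$ be the matrix with a single $1$ at position $\alpha$. Set all other $y_H$ to zero. Since $e$ is injective, (3.2) holds, and $Z_B=\langle\theta(S),\mathbf 1_B\rangle$. Proposition 3.3 gives
$$\mathbb E_S\max_BZ_B\le N^{o(1)}\sqrt{b(n+K_d)}\le bN^{-\gamma/2+o(1)}.$$
This contradicts (A.13) for small $\beta$.

**Step 4: Case (b).** Fix $B$. The graph $e(\mathcal I_0\cap B)$ has at most $b$ edges. Orient each edge towards an endpoint of largest degree. A vertex of out-degree $\delta_u$ has $\delta_u$ neighbors of degree at least $\delta_u$, so $\delta_u\le\sqrt{2b}$. Also, $Z_B\le\sum_{u\in S}\delta_u$ and $\sum_u\delta_u\le b$.

By (A.1), $\mathbb E_S\exp(Z_B/\sqrt{2b})\le\exp(2pb/\sqrt{2b})$. Summing over $B$ and applying Jensen's inequality,
$$\mathbb E_S\max_BZ_B\le2pb+\sqrt{2b}\log|\mathcal B|\le Cb\big(m^{-1/2}+K^{-1/2}\log n\big).$$
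Here we used $\log|\mathcal B|\le K\log n$ and $b\ge cK^3$. Since $K\ge N^\gamma$, this again contradicts (A.13) for small $\beta$. ∎
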